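# Inexact Proximal Methods with Double Regularization: A Short and Elementary Convergence Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note gives a short proof of Eckstein and Silva's convergence theorem for the inexact double-regularized proximal method, which solves $0\in T(z)+N_B(z)$ for a monotone operator $T$ and a box $B\subseteq\mathbb R^n$. We assume that a solution exists and keep two conditions used in the original proof: the trial points lie in $B$, and the domain of $T$ meets the interior of $B$. Examples show that neither can be dropped. Our argument applies a single inequality three times. It needs no sign analysis at the faces of the box and no theorem on sums of maximal monotone operators. Maximality of $T$ can in fact be weakened to closedness of its graph.

## 1 Introduction and motivation

Interior proximal methods keep their iterates inside the feasible set by means of a barrier-like distance. Auslender, Teboulle, and Ben-Tiba [1] showed that combining a suitable barrier with a quadratic term gives convergence for general maximal monotone operators, and Silva and Eckstein [8] extended this construction to the class of *double regularizations*. Relative error criteria for generalized proximal methods appear in [10, 4, 3]. Our subject is the main theorem of Eckstein and Silva [5, Theorem 2.6], which establishes convergence under such a criterion for every double regularization with factor $\mu>1$.

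Proofs of results of this kind begin by showing that the iterates never move away from any solution. The harder part is to show that a limit point solves the problem. We know of two established ways to do so:

- One may study the operator values one coordinate at a time, as in [5], which follows [9]. A three-case analysis determines their limiting signs, and an argument by contradiction then shows that they are bounded.

- One may test the limit point against the whole graph of $T+N_B$, in the tradition of [1]. This is brief, but it depends on the maximality of $T+N_B$, that is, on Rockafellar's sum theorem [7].

We show that neither is needed. The estimate behind the first part of the proof holds at every point of the box. At a solution, it makes the steps tend to zero. At $2n$ points around an interior point, it bounds the operator values. At an arbitrary point, its limit is the variational inequality to be proved. The only outside result used is the Bolzano–Weierstrass theorem.

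The ingredients have precedents. Lemma 2.1 is [8, Lemma 3.3], reproved here, and the computation in Lemma 2.4 is that of [5, Lemmas 2.1 and 2.3] with the comparison point left free. Keeping that point free is familiar from the analysis of extragradient methods [6]. Bounding the values of a monotone operator by means of an interior point is a classical device [2, 7], which also appears in [5, Lemma 2.5]. Our contribution is to combine these ideas so that the rest of the machinery can be removed.

Section 2 gives the proof and compares it with the earlier ones. Section 3 specializes it to convex programming. Appendix A, which the proof does not use, shows that the two side conditions are necessary.

## 2 Convergence theory for monotone operators

Let $B=\{z\in\mathbb R^n\mid a\le z\le b\}$, where $-\infty\le a_i<b_i\le+\infty$, and let $T$ be a set-valued monotone operator on $\mathbb R^n$. Write $Z$ for the set of solutions of

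$$0\in T(z)+N_B(z). \tag{1}$$

Thus $z\in Z$ exactly when $z\in B$ and some $v\in T(z)$ satisfies $\langle v,z-w\rangle\le0$ for all $w\in B$.

A double regularization has the form

$$\widetilde D(x,y)=D(x,y)+\frac\mu2\|x-y\|^2,\qquad D(x,y)=\sum_{i=1}^n d_i(x_i,y_i),$$

and we take $\mu>1$. Let $d_i'$ denote the derivative of $d_i$ in its first argument. Of the conditions that [8, 5] place on a double regularization, we use only the bounds

$$(x_i-y_i)\,\frac{y_i-a_i}{x_i-a_i}\;\le\; d_i'(x_i,y_i)\;\le\;(x_i-y_i)\,\frac{b_i-y_i}{b_i-x_i}\qquad\text{for } x_i,y_i\in(a_i,b_i), \tag{2}$$

where a fraction involving an infinite endpoint is read as $1$.

**Lemma 2.1** *If (2) holds, then for all $x,y\in\operatorname{int}B$ and $w\in B$,*

$$\langle w-x,\nabla_1D(x,y)\rangle\le\langle w-y,x-y\rangle .$$

*Proof.* The affine function $\ell_i(t)=(t-y_i)(x_i-y_i)-(t-x_i)\,d_i'(x_i,y_i)$ is nonnegative at $t=x_i$. The bounds (2) say that $\ell_i$ is nonnegative at each finite endpoint of $(a_i,b_i)$ and does not decrease toward an infinite one. Hence $\ell_i(w_i)\ge0$. Now sum over $i$. □

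The conclusion of the lemma, applied in one coordinate at a time, gives back (2). So (2) is precisely the property of $D$ invoked in the proof of [5, Lemma 2.1].

The following is Algorithm 2.2 of [5], with its extragradient step written as an equation.

**Algorithm 2.2 (IPMDR)**

1. **Initialization:** *Fix $\sigma\in(0,1)$, $\zeta>0$, $c>0$, and $z^0\in\operatorname{int}B$.*

2. **Iteration:** *For $k=0,1,\ldots$, select $\alpha_k\ge c$, a pair $(\tilde z^k,\tilde v^k)\in\operatorname{gph}T$, and a point $z^{k+1}\in\operatorname{int}B$ such that, with $s^k=z^{k+1}-z^k$,*

$$-\alpha_k\tilde v^k=\nabla_1D(z^{k+1},z^k)+\mu s^k, \tag{3}$$

$$\alpha_k\langle\tilde v^k,\tilde z^k-z^{k+1}\rangle\le\frac{\sigma(\mu-1)}2\|s^k\|^2, \tag{4}$$

$$\|\tilde z^k-z^{k+1}\|\le\zeta\|s^k\|. \tag{5}$$

As in [5], we consider an arbitrary infinite run of the method, under the following conditions.

**Assumption 2.3** *(i) $\tilde z^k\in B$ for all $k$. (ii) $\operatorname{dom}T\cap\operatorname{int}B\ne\emptyset$.*

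These conditions are not repeated in the statement of [5, Theorem 2.6], but both belong to its setting. Condition (i) is used in the proof of Lemma 2.3 of that paper, and (ii) opens the proof of its Lemma 2.5. By Appendix A, the theorem is false if either is omitted.

Put $z^{k+1/2}=(z^k+z^{k+1})/2$ and $\delta=(1-\sigma)(\mu-1)/2>0$. The whole analysis rests on the next inequality.

**Lemma 2.4** *If (2) holds, then for every $k$ and every $w\in B$,*

$$\alpha_k\langle\tilde v^k,\tilde z^k-w\rangle\le(\mu+1)\langle w-z^{k+1/2},s^k\rangle-\delta\|s^k\|^2. \tag{6}$$

*Proof.* By (3) and Lemma 2.1,

$$
\begin{aligned}
\alpha_k\langle\tilde v^k,z^{k+1}-w\rangle
&\le\langle w-z^k,s^k\rangle+\mu\langle w-z^{k+1},s^k\rangle\\
&=(\mu+1)\langle w-z^{k+1/2},s^k\rangle-\frac{\mu-1}2\|s^k\|^2 .
\end{aligned}
$$

Adding (4) gives (6). □

The graph of a maximal monotone operator is closed, because a limit of graph points is monotonically related to every graph point. The following result therefore contains [5, Theorem 2.6].

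**Theorem 2.5** *Let $T$ be monotone with closed graph, and let (2) and Assumption 2.3 hold. If $Z\neq\emptyset$, then the IPMDR iterates $\{z^k\}$ converge to a point of $Z$.*

*Proof.* *Test at a solution.* Let $z^*\in Z$, with $v^*\in T(z^*)$ and $-v^*\in N_B(z^*)$. Since $T$ is monotone and $\tilde z^k\in B$, we have $\langle\tilde v^k,\tilde z^k-z^*\rangle\ge\langle v^*,\tilde z^k-z^*\rangle\ge0$. Taking $w=z^*$ in (6) thus gives

$$\frac{2\delta}{\mu+1}\|s^k\|^2\le2\langle z^*-z^{k+1/2},s^k\rangle=\|z^k-z^*\|^2-\|z^{k+1}-z^*\|^2. \tag{7}$$

Hence $\{z^k\}$ is bounded and, by telescoping, $s^k\to0$. Then $\tilde z^k-z^k\to0$ by (5). Since $\alpha_k\ge c$, it also follows from (6) that

$$\limsup_{k\to\infty}\,\langle\tilde v^k,\tilde z^k-w\rangle\le0\qquad\text{for every }w\in B. \tag{8}$$

*Test around an interior point.* Take $p\in\operatorname{int}B$ and $q\in T(p)$, as Assumption 2.3(ii) allows. For each $w\in B$, monotonicity gives

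$$\langle\tilde v^k,p-w\rangle\le\langle\tilde v^k,\tilde z^k-w\rangle-\langle q,\tilde z^k-p\rangle ,$$

and the right side is bounded above in $k$, by (8) and the boundedness of $\{\tilde z^k\}$. Choosing $w=p\pm re_i$, where the $e_i$ are the unit coordinate vectors and $r>0$ is small, shows that $\{\tilde v^k\}$ is bounded.

*Test at an arbitrary point.* Some subsequence of $\{(\tilde z^k,\tilde v^k)\}$ therefore converges to a pair $(\bar z,\bar v)\in\operatorname{gph}T$ with $\bar z\in B$. By (8), $\langle\bar v,\bar z-w\rangle\le0$ for all $w\in B$, so $\bar z\in Z$. The sequence $\|z^k-\bar z\|$ tends to zero along that subsequence, and it is nonincreasing by (7) with $z^*=\bar z$. Hence $z^k\to\bar z$. □

### 2.1 Comparison with earlier arguments

The proof in [5] derives the boundedness of $\{\tilde v^k\}$ from the limiting signs of its coordinates. Finding those signs takes three cases, continuity of the derivative of the regularization, its convexity, and a further estimate near the boundary imported from [8]. None of these is used above. The sign information now comes out as a consequence: the last step of our proof shows that every limit point of the bounded sequence $\{\tilde v^k\}$ lies in $T(\bar z)\cap(-N_B(\bar z))$. Together with (7), this recovers Lemmas 2.3–2.5 of [5].

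The second approach, in the shortest form we know for this algorithm, also needs everything up to (8). It then deduces that a limit point $\bar z$ satisfies $\langle u,w-\bar z\rangle\ge0$ for all $(w,u)\in\operatorname{gph}(T+N_B)$, and concludes by the maximality of $T+N_B$. That last step hands the difficulty to the sum theorem, whose usual proof requires Minty's surjectivity theorem, an approximation argument, and an interior-point bound of its own. Our proof keeps only the bound, which takes one displayed line. It also applies when $T+N_B$ is not maximal.

Burachik and Dutta [3] analyze a relative-error scheme for a broad family of regularizations that includes double regularizations. We have not examined their proofs in detail, and we do not use their results.

## 3 Application to convex programming

Consider minimizing $f(x)$ subject to $g(x)\le0$ and $x\in X$. Here $f,g_1,\ldots,g_m:\mathbb R^n\to\mathbb R$ are convex and continuously differentiable, and $X$ is nonempty, closed, and convex. Take $B=\mathbb R^n\times\mathbb R^m_+$ and

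$$T(x,y)=\begin{bmatrix}\nabla f(x)+\nabla g(x)^\top y+N_X(x)\\-g(x)\end{bmatrix}\qquad\text{for }(x,y)\in X\times\mathbb R^m_+,$$

with $T(x,y)=\emptyset$ elsewhere. The solutions of (1) are then the KKT pairs of the program.

This operator is monotone, because on its domain the Lagrangian is convex in $x$ and affine in $y$. Its graph is closed, because $N_X$ has closed graph and the other terms are continuous. Its domain lies in $B$ and meets $\operatorname{int}B$, so Assumption 2.3 holds automatically.

By Theorem 2.5, if a KKT pair exists and (2) holds, every infinite run of Algorithm 2.2 on this operator converges to a KKT pair. No maximality has to be verified.

## A The two side conditions

Both examples use $B=\mathbb R\times\mathbb R_+$, $\mu=2$, $\alpha_k=3$, $\zeta=3$, and any $\sigma\in(0,1)$. The regularization is quadratic in the first coordinate and logarithmic-quadratic in the second:

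$$d_1'(x_1,y_1)=x_1-y_1,\qquad d_2'(x_2,y_2)=y_2-y_2^2/x_2 .$$

These functions satisfy (2). The first coordinate of (3) reads $z_1^{k+1}=z_1^k-\tilde v_1^k$. The second determines $z_2^{k+1}>0$ uniquely, and this value decreases to $0$ as $\tilde v_2^k\to+\infty$.

**Condition (i) cannot be dropped.** Let $T(z)=(2z_1,1)$. This operator is maximal monotone with domain $\mathbb R^2$, and $Z=\{0\}$. Start from $z^0=(1,1)$. At iteration $k$, put $\tilde v^k=(2z_1^k,1)$, define $z^{k+1}$ by (3), and put $\tilde z^k=(z_1^k,\,z_2^{k+1}-4)$.

Then $\tilde v^k=T(\tilde z^k)$ and $z_1^k=(-1)^k$, so $\tilde z^k-z^{k+1}=(2z_1^k,-4)$. The left side of (4) is zero, and (5) holds because $\sqrt{20}\le6\le\zeta\|s^k\|$. The iterates do not converge.

**Condition (ii) cannot be dropped.** Consider the following pairs in $\mathbb R^2\times\mathbb R^2$:

$$
\begin{aligned}
O&=\big((1,0),(0,0)\big),\\
P_{t,\lambda}&=\big((t,0),(t,\lambda)\big), && -1\le t<0,\quad\lambda\ge t^{-2},\\
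Q_\epsilon&=\big((0,-\epsilon^2),(-\epsilon,1/\epsilon)\big), &&\epsilon>0 .
\end{aligned}
$$

They form a monotone set, since the products $\langle z-z',v-v'\rangle$ are as follows.

| Pairs | Product |
|---|---|
| $O,\ P_{t,\lambda}$ | $t(t-1)>0$ |
| $O,\ Q_\epsilon$ | $0$ |
| $P_{t,\lambda},\ P_{t',\lambda'}$ | $(t-t')^2\ge0$ |
| $Q_\epsilon,\ Q_\eta$ | $(\epsilon-\eta)^2(\epsilon+\eta)/(\epsilon\eta)\ge0$ |
| $P_{t,\lambda},\ Q_\epsilon$ | $t^2+\lambda\epsilon^2-(1-t)\epsilon\ge(1+t)\epsilon\ge0$ |

The last row uses $t^2+\epsilon^2/t^2\ge2\epsilon$. Let $T$ be any maximal monotone extension of this set. Then $(1,0)\in Z$. However, $T(0)=\emptyset$, because comparing $v\in T(0)$ with $Q_\epsilon$ would give $v_2\ge1/\epsilon$ for every $\epsilon>0$.

Start from $z^0=(-1,1)$. At iteration $k$, take $(\tilde z^k,\tilde v^k)=P_{t,\lambda}$ with $t=z_1^k/2$ and with $\lambda\ge t^{-2}$ so large that $z_2^{k+1}\le z_2^k/2$. Then $\tilde z^k\in B$, $z_1^{k+1}=t$, and $\tilde z^k-z^{k+1}=(0,-z_2^{k+1})$. The left side of (4) is negative, and (5) holds because $z_2^{k+1}\le z_2^k-z_2^{k+1}\le\|s^k\|$. The iterates converge to $0$, which is not in $Z$.
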